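\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Db}{\bar{\mathbf{D}}}
\newcommand{\Hb}{\bar{\mathbf{H}}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\loss}{\mathrm{L}}
\newcommand{\RD}{\mathrm{R}_{\mathrm{D}}}
\newcommand{\RH}{\mathrm{R}_{\mathrm{H}}}
\newcommand{\Rk}{\mathrm{R}_{k}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

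\title{A short proof of global optimality for dictionary learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dictionary learning fits a product of two regularized factors to data, and the
resulting objective is not convex. Le and White showed that a full-rank stationary
point is nevertheless a global minimum, provided that the regularizer induced on
the product is convex and the point has their induced regularization property.
Their proof differentiates the induced regularizer through a Danskin-type analysis
of its minimizers. We prove the same theorem in a few lines, from the definitions
of convexity and of the derivative. We perturb one factor so that the product
moves directly away from that of a competing solution, and compare three points on
a line. The argument uses only half of the induced regularization property, and it
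extends to non-smooth losses and non-smooth dictionary regularizers.
\end{abstract}

\section{Introduction}

Dictionary learning models (DLMs) describe a data matrix by a product $\D\Hm$ of a
dictionary $\D$ and a matrix of coefficients $\Hm$. Different losses and
regularizers give subspace learning, matrix completion and sparse coding. The
product makes these problems non-convex, so a stationary point found by a descent
method needs some further certificate of optimality.

One source of certificates is the induced regularizer, which charges a matrix $\Z$
the cost of its cheapest factorization. Its convexity has been used to certify
local minima that leave part of the inner dimension unused
\citep{bach2008,haeffele2015}. \citet{le2016} treated the opposite case, in which
both factors have full rank. Their main theorem says that, when the induced
regularizer is convex, such a stationary point is a global minimum if it is a
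cheapest factorization of its product and every other cheapest factorization is
stationary too.

In this work, we give a short and self-contained proof of that theorem
(Theorem~\ref{thm_main} below). The idea is the following.
\begin{quote}
If some other pair of factors were better, then moving the product \emph{away}
from theirs would raise the objective at a linear rate, by convexity. A full-rank
factor lets us make this move along a straight line in the other factor. At a
stationary point, the objective does not rise at a linear rate along any line.
\end{quote}
This use of convexity comes from envelope theorems in economics
\citep{benveniste1979,milgrom2002}. Our contribution is to observe that it
replaces the whole sensitivity analysis in the original proof.

Section~\ref{sec_models} fixes notation, and Section~\ref{sec_main} contains the
proof. Section~\ref{sec_related} discusses earlier work and
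Section~\ref{sec_conclusion} the limits of the result. The appendices collect small
counterexamples, on which no proof depends.

\section{Dictionary Learning Models}\label{sec_models}

Fix positive integers $d$, $k$ and $T$, a loss $\loss:\RR^{d\times T}\to\RR$, and
functions $f_c:\RR^d\to[0,\infty)$ and $f_r:\RR^T\to[0,\infty)$. For
$\D\in\RR^{d\times k}$ and $\Hm\in\RR^{k\times T}$, let
$\RD(\D)=\sum_{i=1}^k f_c^2(\D_{:i})$ and $\RH(\Hm)=\sum_{i=1}^k f_r^2(\Hm_{i:})$.
The \emph{factored form} of the problem is to minimize
\begin{equation}
F(\D,\Hm)=\loss(\D\Hm)+\RD(\D)+\RH(\Hm). \label{eq_factored}
\end{equation}
The \emph{induced regularizer} on $\RR^{d\times T}$ is
\begin{equation}
\Rk(\Z)=\inf\big\{\RD(\D)+\RH(\Hm)\ :\ \D\in\RR^{d\times k},\
\Hm\in\RR^{k\times T},\ \D\Hm=\Z\big\}, \label{eq_induced}
\end{equation}
and the \emph{induced form} is to minimize $\loss(\D\Hm)+\Rk(\D\Hm)$. We do not
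assume that the infimum is always attained. The value $\Rk(\Z)$ is finite and
non-negative when $\rank(\Z)\le k$, and is $+\infty$ otherwise. Convexity of $\Rk$
means convexity on all of $\RR^{d\times T}$, with the value $+\infty$
allowed.\footnote{This includes the real-valued case used by \citet{le2016}. It
would not be enough for $\Rk$ to agree with a convex function where it is finite;
see Appendix~\ref{app_factored}.}

\section{Full-rank stationary points with cheapest factors are global minima}
\label{sec_main}

We first recall the original argument and the auxiliary result on the induced form
that it uses. The new proof is in Section~\ref{sec_factored} and relies on neither.

\subsection{Previous work and avoiding the sensitivity analysis}

\citet[Section~4]{le2016} show that a stationary point of the factored form is also
stationary for the induced form, and then apply a separate theorem about the
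latter. For the first step, they rewrite $\Rk(\D\Hm)$ as a constrained minimum over
pairs $(\D\mathbf{A},\mathbf{B}\Hm)$. They argue that $(\mathbf{A},\mathbf{B})$ can
be confined to a compact set, and that the minimizers converge as $(\D,\Hm)$ varies.
Matching upper and lower estimates then give a Danskin-type formula for the
directional derivative.

The difficult estimate is the lower one. An infimum is bounded above by any single
factorization, but a lower bound has to account for all of them. For a convex
function, however, an upper bound in one direction gives a lower bound in the
opposite direction. One explicit family of factorizations will therefore be enough.

\subsection{Result for the induced form}

For completeness, we record the auxiliary result. Here a point is stationary if all
its one-sided directional derivatives are non-negative.

\begin{proposition}\label{prop_induced}
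Let $g:\RR^{d\times T}\to\RR$ be convex. A stationary point $(\Db,\Hb)$ of
$g(\D\Hm)$ is a global minimum in each of the following cases:
\begin{enumerate}
\item $\rank(\Db)=d$;
\item $\rank(\Hb)=T$;
\item $(\Db,\Hb)$ is a local minimum, $\rank(\Db)<k$, and $g$ is differentiable at
$\Db\Hb$.
\end{enumerate}
\end{proposition}
\begin{proof}
In Case 1, $\Hb$ is stationary for the convex function $\Hm\mapsto g(\Db\Hm)$ and so
minimizes it, while $\Db\Hm$ ranges over all of $\RR^{d\times T}$. Case 2 is
symmetric. This much is the argument of \citet{le2016}.

For Case 3 we follow \citet{laurent2018}. Let $\Gm=\nabla g(\Db\Hb)$, and take
$\vv\ne\zero$ with $\Db\vv=\zero$. For all small $\wv\in\RR^T$, the nearby pair
$(\Db,\Hb+\vv\wv^\top)$ has the same product, so it is also a local minimum. Hence
its gradient in $\D$, which is $\Gm(\Hb+\vv\wv^\top)^\top$, vanishes. Subtracting
the case $\wv=\zero$ gives $\Gm\wv\vv^\top=\zero$. Thus $\Gm=\zero$, and $\Db\Hb$
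minimizes $g$.
\end{proof}

The statement in \citet[Section~4.2]{le2016} is broader. In Cases 1 and 2 it asks
only that the factor have full rank and that $k\ge\min(d,T)$, and in Case 3 it does
not ask for differentiability. Appendix~\ref{app_induced} shows that it fails in
that generality. Their main theorem is unaffected, as we now show.

\subsection{Result for the factored form}\label{sec_factored}

The following assumption, definition and theorem are those of
\citet[Section~4.3]{le2016}.

\begin{assumption}\label{ass_smooth}
The functions $\loss$, $f_c$ and $f_r$ are convex and differentiable, and $f_c$ and
$f_r$ are non-negative and vanish at the origin.
\end{assumption}

\begin{definition}\label{def_irp}
A stationary point $(\Db,\Hb)$ of $F$ has the \textbf{induced regularization
property} if
\begin{equation}
\RD(\Db)+\RH(\Hb)=\Rk(\Db\Hb) \label{eq_cheapest}
\end{equation}
and every factorization of $\Db\Hb$ that attains this value is a stationary point
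of $F$.
\end{definition}

\begin{theorem}[Le and White]\label{thm_main}
Under Assumption~\ref{ass_smooth}, let $(\Db,\Hb)$ be a stationary point of $F$. If
\begin{enumerate}
\item $\Rk$ is convex,
\item $\Db$ and $\Hb$ have full rank, and
\item $(\Db,\Hb)$ has the induced regularization property,
\end{enumerate}
then $(\Db,\Hb)$ is a global minimum of $F$.
\end{theorem}

\begin{proof}
Every matrix is an average of matrices of rank at most one, and $\Rk$ is finite on
those. Being convex, $\Rk$ is finite everywhere, so $k\ge\min(d,T)$. Transposing the
problem exchanges the two factors and exchanges $d$ with $T$, so we may assume
$k\ge d$. Then $\Db$ has rank $d$.

The function $g=\loss+\Rk$ is convex. By \eqref{eq_induced} and \eqref{eq_cheapest},
\begin{equation}
g(\D\Hm)\le F(\D,\Hm)\quad\text{for all }(\D,\Hm),\text{ with equality at }(\Db,\Hb).
\label{eq_touch}
\end{equation}
Fix any pair $(\D,\Hm)$. Since $\Db$ has rank $d$, there is a matrix
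$\Um\in\RR^{k\times T}$ with $\Db\Um=\Db\Hb-\D\Hm$. For every $t>0$ we then have
$(1+t)\,\Db\Hb=\Db(\Hb+t\Um)+t\,\D\Hm$, and so
\begin{align*}
(1+t)\,F(\Db,\Hb)
&=(1+t)\,g(\Db\Hb) &&\triangleright\text{ by \eqref{eq_touch}}\\
&\le g\big(\Db(\Hb+t\Um)\big)+t\,g(\D\Hm) &&\triangleright\text{ $g$ is convex}\\
&\le F(\Db,\Hb+t\Um)+t\,F(\D,\Hm) &&\triangleright\text{ by \eqref{eq_touch}.}
\end{align*}
Rearranging gives
\begin{equation}
F(\Db,\Hb)-F(\D,\Hm)\ \le\ \frac{F(\Db,\Hb+t\Um)-F(\Db,\Hb)}{t}. \label{eq_key}
\end{equation}
As $t\downarrow0$, the right side tends to
$\langle\nabla_{\Hm}F(\Db,\Hb),\Um\rangle=0$. Hence $F(\Db,\Hb)\le F(\D,\Hm)$.
\end{proof}

The proof does not use the second half of Definition~\ref{def_irp}, the convexity of
$f_c$ and $f_r$, or the form of $\RD$ and $\RH$ as sums. Moreover, \eqref{eq_key}
was derived without differentiability or stationarity. This gives part of the
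non-smooth extension that \citet{le2016} left for future work.

\begin{corollary}[Non-smooth loss and dictionary regularizer]\label{cor_nonsmooth}
Let $\loss$ be any real-valued convex loss, let $\RD$ and $\RH$ be any non-negative
real-valued functions, and define $F$ and $\Rk$ by \eqref{eq_factored} and
\eqref{eq_induced}. Suppose that $\Hb$ minimizes $F(\Db,\cdot)$ and that $\RH$ is
differentiable at $\Hb$. If $\Rk$ is convex, $\rank(\Db)=d$ and \eqref{eq_cheapest}
holds, then $(\Db,\Hb)$ is a global minimum of $F$.
\end{corollary}
\begin{proof}
Take $(\D,\Hm)$ and $\Um$ as above, and put $c=\langle\nabla\RH(\Hb),\Um\rangle$.
Applying \eqref{eq_key} with the zero loss and letting $t\downarrow0$ gives
\[
\RD(\Db)+\RH(\Hb)-\RD(\D)-\RH(\Hm)\le c .
\]
Next, $\Db(\Hb-t\Um)=(1-t)\Db\Hb+t\D\Hm$, so convexity of $\loss$ gives, as
$t\downarrow0$,
\[
0\le F(\Db,\Hb-t\Um)-F(\Db,\Hb)\le t\big[\loss(\D\Hm)-\loss(\Db\Hb)-c\big]+o(t).
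\]
Thus $\loss(\Db\Hb)-\loss(\D\Hm)\le-c$. Adding the two bounds gives
$F(\Db,\Hb)\le F(\D,\Hm)$.
\end{proof}

\section{Related work}\label{sec_related}

Theorem~\ref{thm_main} and the induced regularization property are due to
\citet{le2016}, and theirs is the only earlier proof that we know. The observation
that a dictionary of rank $d$ can move the product in every direction already
appears in their treatment of the induced form.

The comparison \eqref{eq_touch} between a factored objective and a convex lower
bound is standard in this area \citep{bach2008,haeffele2015,haeffele2017}. Haeffele
and Vidal use it for positively homogeneous regularizers, with the inner dimension
free to vary. They describe the subgradients of the induced regularizer and deduce
that a local minimum with a zero column and matching zero row is global.
Theorem~\ref{thm_main} assumes no homogeneity, keeps $k$ fixed and concerns
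first-order stationary points.

The closest argument to ours is that of \citet{benveniste1979}. Up to a change of
sign, their lemma says that a convex function touched from above, at an interior
point, by a differentiable convex function is differentiable there, with the same
gradient. They build the touching function by adjusting one choice variable and
freezing the others, as we do with $\Hm$ and $\Db$.
\citet[Corollary~3]{milgrom2002} give an elementary treatment of such results; see
also \citet{oyama2013}. Inequality \eqref{eq_key} is a three-point version of this
reasoning.

Another line of work asks when a parametrization such as $(\D,\Hm)\mapsto\D\Hm$
preserves local minima or stationary points
\citep{laurent2018,nouiehed2018,levin2022}. It concerns objectives that are
functions of the parametrized point. For the product map, this is the setting of
Proposition~\ref{prop_induced}, whereas $F$ also depends on the individual factors.

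\section{Conclusion and Discussion}\label{sec_conclusion}

The main theorem of \citet{le2016} follows from one linear system, one convexity
inequality and one limit. The proof never differentiates the induced regularizer,
and it needs no information about the cheapest factorizations of nearby matrices.

A shorter proof does not make the hypotheses easier to verify. Convexity of $\Rk$ is
still assumed, and it forces $k\ge\min(d,T)$. Condition \eqref{eq_cheapest} is also
still assumed. \citet{le2016} derive it for full-rank local minima when the
regularizers are strictly convex and
$|\loss(\Z_1)-\loss(\Z_2)|\le m\|\Z_1-\Z_2\|_F^2$ for some $m$. As written, this
bound makes $\nabla\loss$ vanish everywhere. The loss is then constant and $F$ is
convex, so their conclusion holds because every local minimum is global. For the
squared loss, the conclusion can fail (Appendix~\ref{app_factored}). Checkable
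conditions for \eqref{eq_cheapest} would therefore be a useful next step.

\appendix

\section{Necessity of the conditions in Theorem~\ref{thm_main}}\label{app_factored}

Both examples in this appendix satisfy Assumption~\ref{ass_smooth}.

\paragraph{Condition 1.}
Let $d=T=2$, $k=1$, $f_c=f_r=\|\cdot\|_2^2$ and
$\loss(\Z)=\|\Z-\diag(6,3)\|_F^2$. Where it is finite, $\Rk$ agrees with the convex
function $2\|\Z\|_F^2$. The cheapest factorizations of $\ev_2\ev_2^\top$ are
$\pm(\ev_2,\ev_2^\top)$, and both are stationary and have full rank. However,
$F(\ev_2,\ev_2^\top)=42>36=F(\ev_1,\ev_1^\top)$.

\paragraph{Conditions 2 and 3.}
Let $d=T=k=1$ and $\loss(z)=(z-9)^2$. Let $f_c=f_r$ be the strictly convex function
equal to $x^2$ for $x\ge0$ and to $2x^2$ for $x<0$. By the AM--GM inequality,
$\Rk(z)$ equals $2z^2$ for $z\ge0$ and $4z^2$ for $z<0$, so it is convex. The
stationary point $(0,0)$ satisfies Condition 3, yet $F(0,0)=81>66=F(1,1)$. Thus
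Condition 2 is needed. For $x,y<0$,
\[
F(x,y)=(xy-9)^2+4x^4+4y^4\ \ge\ (xy-9)^2+8x^2y^2=9(xy-1)^2+72 .
\]
So $(-1,-1)$ is a full-rank local minimum, with value $72>66$. Thus Condition 3 is
needed, even for local minima.

\section{Necessity of the conditions in Proposition~\ref{prop_induced}}
\label{app_induced}

\paragraph{Full rank of one factor is not enough.}
This is essentially the example of \citet{laurent2018}. Let $d=2$, $k=T=1$ and
$g(z_1,z_2)=|z_1|+|z_2-1|$, and take $\Db=(1,0)^\top$ and $\Hb=0$. Then $\Db$ has
full rank and $k=\min(d,T)$. Products of nearby pairs satisfy $|z_2|\le|z_1|$, and
hence $g\ge1=g(\Db\Hb)$. So $(\Db,\Hb)$ is a local minimum, although the minimum
value is $0$. Transposing gives the corresponding example for $\Hb$.

\paragraph{Rank deficiency is not enough without differentiability.}
We adapt that example so that both factors have rank less than $k$. Let $d=k=T=2$,
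$\Db=\diag(1,0)$, $\Hb=\diag(0,1)$ and
\[
g(\Z)=|\Z_{11}|+|\Z_{12}|+|\Z_{22}|+|\Z_{21}-1| .
\]
For $(\D,\Hm)$ near $(\Db,\Hb)$, the ratios $a=\D_{21}/\D_{11}$ and
$b=\Hm_{21}/\Hm_{22}$ lie in $[-1,1]$. The first entry of $(-a,1)\D$ and the second
entry of $\Hm(1,-b)^\top$ vanish, so $\Z=\D\Hm$ satisfies
$(-a,1)\,\Z\,(1,-b)^\top=0$. Therefore
\[
|\Z_{21}|=|a\Z_{11}-ab\,\Z_{12}+b\,\Z_{22}|\le|\Z_{11}|+|\Z_{12}|+|\Z_{22}|,
\]
and $g(\Z)\ge|\Z_{21}|+|\Z_{21}-1|\ge1=g(\Db\Hb)$. Again $(\Db,\Hb)$ is a local
minimum, although the value $0$ is attained at $\D\Hm=\ev_2\ev_1^\top$.

\end{document}
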